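\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}[Lemma]{Theorem}
\numberwithin{equation}{section}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}

\begin{document}

\title{Two-Point Concentration for Feature Redundancy under Worst-Case Multicollinearity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Ganesan's model of feature redundancy, where collinear pairs among $m$ features form a random graph and multicollinearity is described by a conflict graph that may depend on it arbitrarily. For the worst conflict graph of maximum degree at most $\Delta$, we determine the size of the largest feature set free of both kinds of dependence, up to two consecutive values. For constant edge probability the formula is explicit and holds up to the asymptotically optimal threshold for $\Delta$, which has order $m/\log m$. Below this threshold the conflicts cost only a bounded number of features. We also treat polynomially small edge probabilities. The main tool is a lower bound for the number of nearly maximum stable sets that survive the addition of a graph.

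\vspace{0.1in}\noindent\textbf{Key words:} Data Redundancy, Random Graphs, Stable Sets, Local Resilience, Two-Point Concentration.

\vspace{0.1in}\noindent\textbf{AMS Subject Classification:} Primary: 05C80, 60C05.
\end{abstract}

\section{Introduction}

Features that are nearly determined by other features are usually discarded before a predictive model is fitted. Ganesan~\cite{gan} proposed a model for the number that remain. Each pair among $m$ features is collinear with probability $p$, independently, and multicollinearity is recorded by a second graph of conflicts. The main theorem of~\cite{gan} bounds the size of the largest set free of both when the conflict degrees are polynomially smaller than $mp^2$. Its upper and lower bounds differ by a factor of more than two.

Without conflicts, this size is the independence number of a random graph, which for constant $p$ is concentrated on two values~\cite{be,mat}. With worst-case conflicts, the question is one of local resilience in the sense of Sudakov and Vu~\cite{sv}. The strongest earlier estimate we know follows from a lemma of Alon and Sudakov~\cite{as}, which builds on~\cite{ksvw}. For constant $p\le 1/2$, it gives the answer up to an additive constant for conflict degrees $O(m/\log^2m)$, and loses a constant factor for degrees of order $m/\log m$. In the complementary graph the question is a Tur\'an problem for cliques of nearly maximum size. The random Tur\'an theorems of~\cite{cg,sch} concern subgraphs of fixed size, and the container method of~\cite{bs} reaches cliques of order $\log m/\log\log m$ in the related enumeration problem.

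Here we determine the worst-case size up to two consecutive values. For constant $p$ we do so for all conflict degrees up to $1-\epsilon$ times the threshold beyond which a positive fraction of the features can be lost.

Section~\ref{sec_main} contains the statement and proof of the theorem. The lemmas on overlaps of stable sets and on counting nice sets are proved at the end of that section.

\section{Worst-Case Feature Redundancy}\label{sec_main}

Let $G$ be the random graph on $V=\{1,\ldots,m\}$ with edge probability $p$, and put $q=1-p$ and $b=1/q$. The symmetric conflict sets $\cT(v)$ of~\cite{gan} are the neighbourhoods in a graph $H$ on $V$. A set is \emph{stable} if it contains no edge of $G$, and \emph{nice} if it contains no edge of $G\cup H$. Let $N_m$ be the largest size of a nice set. For an integer $\Delta\ge1$, let $N_m(\Delta)$ be the minimum of $N_m$ over all $H$ of maximum degree at most $\Delta$. Thus $H$ is chosen after $G$ is seen.

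Define
\[
\kappa:=2\log_b(mp),\qquad \mu_k:=\binom mk q^{\binom k2},\qquad
\lambda_k:=\mu_k\prod_{i=0}^{k-1}\left(1-\frac{i\Delta}{qm}\right),
\]
and let $k(x)$ be the largest integer $k\le\kappa$ with $\lambda_k\ge m^{1+x}\Delta$. We consider two ranges of parameters, where $\epsilon,\delta_1,\delta_2\in(0,1)$ are constants:
\begin{itemize}
\item[(A)] $p\in(0,1)$ is constant and $\Delta\le(1-\epsilon)qm/\kappa$;
\item[(B)] $m^{-\delta_1}\le p\le1-\epsilon$ and $\Delta\le m^{\delta_2}$, where $2\delta_1+\delta_2<1$.
\end{itemize}
An event holds \emph{with high probability} (whp) if its probability is at least $1-m^{-\delta}$ for some constant $\delta>0$ and all large $m$.

\begin{Theorem}\label{main}
Fix $0<\eta<1/3$. Suppose that \textup{(A)} holds, or that \textup{(B)} holds with $\delta_1<1/3$. Then whp
\begin{equation}\label{two}
k(\eta)\le N_m(\Delta)\le k(-\eta)\le k(\eta)+1.
\end{equation}
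Under \textup{(A)} we have whp $\lfloor\beta-\eta\rfloor\le N_m(\Delta)\le\lfloor\beta+\eta\rfloor$, where
\begin{equation}\label{beta}
\beta:=\alpha_0-1-\frac{\log\Delta}{\log m}-\frac{2}{\log b}\left(1+\frac{1-c}{c}\log(1-c)\right),
\qquad c:=\frac{\kappa\Delta}{qm},
\end{equation}
and $\alpha_0:=2\log_bm-2\log_b\log_bm+2\log_b(e/2)+1$.

Under \textup{(B)}, with no further condition on $\delta_1$, whp $(1-\eta)\kappa\le N_m\le\kappa$ for every $H$ of maximum degree at most $\Delta$.
\end{Theorem}

For constant $p$, the independence number of $G$ is $\lfloor\alpha_0+o(1)\rfloor$ with probability tending to one~\cite{be,mat}. So~\eqref{beta} gives the cost of multicollinearity, and it identifies a single value of $N_m(\Delta)$ unless $\beta$ is close to an integer. For example, if $p=1/2$, then $(1-\epsilon)m/(4\log_2m)$ conflicts per feature cost at most five features.

The range (A) is asymptotically optimal. If $\Delta\ge(1+\epsilon)qm/\kappa$, then whp $H$ can complete each block of a balanced partition into $\lceil\kappa/(1+\epsilon/2)\rceil$ blocks to a clique. In that case $N_m(\Delta)$ is at most the number of blocks.

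For comparison, the bounds in~\cite{gan} are
\[
(1-2\delta)\log_bm-\log_b(4\tau/p)\le N_m\le(2+\gamma)\log_bm,
\]
where $1\le\tau=\EE\max_v|\cT(v)|\le m^{\delta_2}$. The left side is below $\kappa/2$. By Markov's inequality, that setting reduces whp to (B) with a slightly larger $\delta_2$, provided $p$ is bounded away from $1$. For $\delta_1<1/3$ and $m^{-\delta_1}\le p\le1/2$, Lemma~2.4 of~\cite{as} gives $N_m(\Delta)\ge k_0-7k_0^2\Delta/(2m)$, where $k_0=\max\{k:\mu_k\ge m^4\}$.

We do not treat $p\to1$, and for $\delta_1\ge1/3$ we claim only the last assertion of the theorem. In that range the largest stable sets occur in clusters, and even the case without conflicts needs a different count~\cite{bh}.

We use two standard deviation estimates (see~\cite{alon,hoef}). If $Y$ is binomial and $0<x\le1/2$, then
\begin{equation}\label{chern}
\PP(|Y-\EE Y|\ge x\EE Y)\le2\exp(-x^2\EE Y/4).
\end{equation}
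If $Y$ is a sum of at most $m$ independent centred variables with values in $[-K,K]$, then
\begin{equation}\label{hoeff}
\PP(|Y|\ge x)\le2\exp\left(-x^2/(2mK^2)\right).
\end{equation}
Throughout, $\ell:=\log m$ and $m$ is large. Implied constants may depend on the fixed parameters.

\begin{proof}[Proof of Theorem~\ref{main}]
We first locate $k(\pm\eta)$. We have $\kappa p=\Theta(\ell)$. For $k\le\kappa$, the product in the definition of $\lambda_k$ is at least $\epsilon^\kappa=m^{-O(1)}$ under (A), and is $1-o(1)$ under (B). The bounds $(m/k)^k\le\binom mk\le(em/k)^k$ give, for fixed $0<x<1$,
\begin{equation}\label{locate}
\mu_k\ge(mp)^{(x-o(1))k}=m^{\omega(1)}\ \text{ if }k\sim(1-x)\kappa,
\qquad
\mu_k\le\Big(\frac{eb}{kp}\Big)^k=m^{-\omega(1)}\ \text{ if }k=\lfloor\kappa\rfloor.
\end{equation}
Hence $k(\pm\eta)\sim\kappa$ and $k(\pm\eta)+1\le\kappa$. The ratio
\begin{equation}\label{ratio}
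\frac{\lambda_{k+1}}{\lambda_k}=\frac{m-k}{k+1}\,q^k\left(1-\frac{k\Delta}{qm}\right)
\end{equation}
decreases with $k$ and equals $(mp)^{-1+o(1)}$ for $k\sim\kappa$. When $mp\ge m^{2/3}$, this proves the last inequality in~\eqref{two}.

If (A) holds and $\Delta\le m^{1-\eta/2}$, then (B) holds with $\delta_1=\eta/8$ and a suitable $\epsilon$. In proving~\eqref{two} under (A), we therefore assume $\Delta>m^{1-\eta/2}$. We use Lemmas~\ref{overlap} and~\ref{count} below. A family of sets is \emph{scattered} if any two members share at most $L$ vertices, where $L$ is the constant of Lemma~\ref{overlap}.

\medskip\noindent\emph{Upper bound.}
Put $k=k(-\eta)+1$. Then $\lambda_k<m^{1-\eta}\Delta$ and $\mu_k\le m^C$ for a constant $C$, so Lemma~\ref{overlap} applies to the family $\cK$ of all stable $k$-sets. We construct $H=H_0\cup H_1$ with an edge in every member of $\cK$.

Under (B), let $H_0$ be empty and let $\cA$ consist of all $k$-sets. Under (A) we use Tur\'an's construction. Fix a balanced partition of $V$ into $\lceil qm/((1-3/\ell)\Delta)\rceil\ge\kappa$ blocks. Each block has size $(1-O(1/\ell))b\Delta$, and at most $(1-3/\ell)b\Delta+1$. Let $H_0$ consist of the non-edges of $G$ inside blocks. By~\eqref{chern}, whp its maximum degree is at most $(1-1/\ell)\Delta$. Let $\cA$ consist of the $k$-sets with at most one vertex in each block. A given vertex lies in at most
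\[
\frac1{(k-1)!}\prod_{i=1}^{k-1}\big((1+O(1/\ell))(m-ib\Delta)\big)
\]
members of $\cA$, where we used $m-ib\Delta\ge\epsilon m$.

In both cases, each stable $k$-set outside $\cA$ contains an edge of $H_0$. Also, the expected number of members of $\cK\cap\cA$ through a given vertex is $O(k\lambda_k/m)=O(km^{-\eta}\Delta)$. Let $\cM$ be a maximal scattered subfamily of $\cK\cap\cA$. By Lemma~\ref{overlap}(iv), whp every vertex lies in at most $d=O(1+km^{-\eta/2}\Delta)$ members of $\cM$.

In each $S\in\cM$ choose $2L+2$ disjoint parts of size $y=\lfloor k/(2L+2)\rfloor$. Any $x$ of all these parts cover at least $xy/d$ vertices. By Hall's theorem we can select one vertex from each part, using each vertex at most $\lceil d/y\rceil$ times. Since $d/y=o(1)+O(m^{-\eta/2}\Delta)$, we have $\lceil d/y\rceil\le\max(1,\Delta/\ell)$. Match the selected vertices of each $S$ into $L+1$ disjoint pairs, and let $H_1$ consist of all these pairs. Then $H$ has maximum degree at most $\Delta$.

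By maximality and Lemma~\ref{overlap}(i), every member of $\cK\cap\cA$ contains all but at most $L$ vertices of some $S\in\cM$. It therefore contains an edge of $H_1$. Thus $N_m(\Delta)<k$.

\medskip\noindent\emph{Lower bound.}
Put $k=k(\eta)$. Under (A) we have $\lambda_k\ge m^{2+\eta/2}$, and Lemma~\ref{count} gives $N_m(\Delta)\ge k$ whp.

Under (B) we bound the number of stable sets through a pair, as in~\cite{as,ksvw}. Apply Lemma~\ref{overlap} with $C=4$ and $\gamma=(1-2\delta_1-\delta_2)/2$, so that $\nu=\min(\mu_k,m^4)\ge m^{1+\eta}\Delta$. By (ii) and (iv), whp there are at least $\nu/2$ stable $k$-sets such that each pair of vertices lies in at most $O(1)+m^{\gamma-2}k^2\nu$ of them. A graph of maximum degree at most $\Delta$ has an edge in at most
\[
O(m\Delta)+m^{\gamma-1}\kappa^2\Delta\,\nu=o(\nu)
\]
of these sets. This proves~\eqref{two}. The same argument applies to $k=\lceil(1-\eta)\kappa\rceil$ without the condition $\delta_1<1/3$. Together with~\eqref{locate}, this proves the last assertion of the theorem.

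\medskip\noindent\emph{The explicit formula.}
Assume (A) and let $k=\alpha_0+O(1)$. Stirling's formula and a Riemann sum give
\[
\log\mu_k=(\alpha_0-k+o(1))\ell,\qquad
\log\frac{\lambda_k}{\mu_k}=\kappa\int_0^1\log(1-cx)\,dx+o(\ell).
\]
Hence $\lambda_k=m^{1+\beta-k+o(1)}\Delta$. Now apply~\eqref{two} with $\eta/2$ in place of $\eta$.
\end{proof}

\subsection*{Overlaps of Stable Sets}

Fix a constant $C\ge1$ and let $j\le\kappa$. \emph{Mark} each $j$-subset of $V$ with probability $\pi:=\min(1,m^C/\mu_j)$, independently of the other sets and of $G$. Let $\cK$ be the family of marked stable $j$-sets, and put $\nu:=\EE|\cK|=\min(\mu_j,m^C)$. The next lemma rests on the classical second moment calculation~\cite{be}.

\begin{Lemma}\label{overlap}
Let $m^{-\delta_1}\le p\le1-\epsilon$ with $\delta_1<1/2$. Suppose that $\delta_1<1/3$, or that $j\le(1-\sigma)\kappa$ for a constant $\sigma>0$. There is an integer constant $L$ such that whp:
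\begin{itemize}
\item[(i)] any $S,S'\in\cK$ satisfy $|S\cap S'|\le L$ or $|S\setminus S'|\le L$;
\item[(ii)] if $\nu\ge m$, then $\cK$ has a scattered subfamily of size at least $\nu/2$;
\item[(iii)] if $p$ is constant, then each member of $\cK$ meets at most $(2j+2)^L$ members, itself included, in more than $L$ vertices.
\end{itemize}
Moreover:
\begin{itemize}
\item[(iv)] for fixed $\gamma>0$ and any deterministic family $\cA$, with probability at least $1-m^{-4}$ every scattered subfamily of $\cK\cap\cA$ has size at most $\lceil5/\gamma\rceil+m^\gamma\EE|\cK\cap\cA|$.
\end{itemize}
The constants do not depend on $j$.
\end{Lemma}

\begin{proof}
If $\delta_1<1/3$, set $\sigma=(1-3\delta_1)/6$. Otherwise we are free to decrease $\sigma$. So in both cases we may assume $\sigma\le1/6$ and $2\delta_1+2\sigma\le1$. Put $a=\sigma/3$.

For $t<j$, the expected number of ordered pairs of members of $\cK$ sharing exactly $t$ vertices is $\nu^2g(t)$, where
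\[
g(t)=\binom jt\binom{m-j}{j-t}\binom mj^{-1}b^{\binom t2},
\qquad\text{and so}\qquad
g(t)\le\left(\frac{e\kappa^2(mp)^{t/\kappa}}{tm}\right)^t\quad(t\ge1).
\]
The expression in parentheses is at most $m^{-\sigma+o(1)}$ for $t\le\sigma\kappa$. It is $O(\ell(mp)^{-\sigma})$ for $\sigma\kappa\le t\le(1-\sigma)\kappa$. If $t>(1-\sigma)\kappa$, then $\delta_1<1/3$ and
\[
\mu_jg(t)\le(\kappa mq^t)^{j-t},\qquad \kappa mq^t\le m^{3\delta_1-1+2\sigma+o(1)}\le m^{-a}.
\]
Consequently
\begin{equation}\label{gt}
\nu^2g(t)\le
\begin{cases}
\nu^2m^{-at},&1\le t\le(1-\sigma)\kappa,\\
\nu m^{-a(j-t)},&(1-\sigma)\kappa<t<j.
\end{cases}
\end{equation}
Take $L=\lceil(2C+2)/a\rceil$. By~\eqref{gt}, whp any two distinct members that share $t>L$ vertices satisfy
\begin{equation}\label{close}
t\ge j-L\quad\text{and}\quad t>(1-\sigma)\kappa.
\end{equation}
This proves (i).

Suppose $\nu\ge m$. Since $g(0)+g(1)\le1$, the variance of $|\cK|$ is $O(\nu+\nu^2m^{-a})$. The expected number of pairs of distinct members sharing more than $L$ vertices is $O(\nu m^{-a})$. Delete a member of each such pair. The inequalities of Chebyshev and Markov now give (ii).

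For (iii), fix a $j$-set $S$. Call $v\notin S$ a \emph{substitute} if it has no $G$-neighbour in some subset of $S$ whose size $t$ satisfies~\eqref{close}. This has probability at most $(j+1)^L(mp)^{-5/3}\le m^{-3/2}$, independently for different $v$ and independently of the event $S\in\cK$. So the probability that some member of $\cK$ has at least $L$ substitutes is at most $m^{C-L/2}\le1/m$. By~\eqref{close}, a member meeting $S\in\cK$ in more than $L$ vertices arises by deleting at most $L$ vertices from $S$ and adding substitutes. This leaves at most $(j+1)^L2^L$ choices.

For (iv), put $s=\lceil5/\gamma\rceil$ and $\nu'=\EE|\cK\cap\cA|$. The expected number of ordered scattered $s$-tuples of distinct members of $\cK\cap\cA$ is at most $b^{s^2L^2}(\nu')^s$. A family violating (iv) contains at least $(m^\gamma\nu')^s$ such tuples. Markov's inequality finishes the proof.
\end{proof}

\subsection*{Counting Nice Sets}

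From now on $p$ is constant, so $\kappa=\Theta(\ell)$ and $b^\kappa\le m^2$. It remains to prove the following bound.

\begin{Lemma}\label{count}
Assume \textup{(A)}, fix $0<\eta<1$, and let $k\le\kappa$ satisfy $\lambda_k\ge m^{2+\eta}$. Then whp, for every $H$ of maximum degree at most $\Delta$, there are at least $m^{-o(1)}\lambda_k$ nice sets of size $k$.
\end{Lemma}

We count nice sets one vertex at a time. A typical stable set of size close to $\kappa$ has no extension, so we must work with whole families of sets. We split the indicator that a vertex extends a set into its low-degree and high-degree parts in the usual biased Fourier expansion. The cutoff is
\[
R:=\left\lceil\ell/\sqrt{\log\ell}\,\right\rceil .
\]
The low-degree part is controlled by the Cauchy--Schwarz inequality. The high-degree part has tails small enough for a union bound over $H$. The tail bound needs two further lemmas, both of which use the following observation.

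\medskip\noindent\textbf{Observation.}
\emph{Suppose that each set in a list $A_1,\ldots,A_s$ has at least $D$ elements that also occur elsewhere in the list. In an ordering of the list, call a set \emph{old} if at least $D/4$ of its elements occur in earlier sets. Then at least one ninth of all orderings have at least $s/4$ old sets.}

\medskip
Indeed, fix $D$ shared elements of $A_i$. In a random ordering each of them occurs earlier with probability at least $1/2$, so $A_i$ is old with probability at least $1/3$. The number of old sets is at most $s$ and has mean at least $s/3$. It is therefore at least $s/4$ with probability at least $1/9$.

Call $U\subseteq V$ \emph{small} if $|U|\le m/\sqrt\ell$. Say that $S$ is \emph{heavy on} $U$ if $|S\cap U|\ge R/4$.

\begin{Lemma}\label{small}
For every constant $C\ge1$ there is a constant $C'$ such that whp, for all $j\le\kappa$ and all small $U$, the number of stable $j$-sets heavy on $U$ is at most
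\[
B_j:=m\ell^{C'}\max(1,\mu_j/m^C).
\]
\end{Lemma}

\begin{proof}
There are $O(\ell)$ values of $j$, so it suffices to treat one $j\ge R/4$. Take $\cK,\pi,L$ as in Lemma~\ref{overlap}, and put $\theta=1/(2L+2)$.

A \emph{trimmed set} is a pair $(S,S')$ with $S'\subset S$, $|S|=j$ and $|S'|=j-L$. It is \emph{present} if $S\in\cK$. Let $n_0=\binom mj\binom jL$ be the number of trimmed sets. With $C_1=C+3L$ we have
\[
n_0\pi q^{\binom{j-L}2}\le m^Cj^Lb^{Lj}\le m^{C_1}.
\]
A collection of at most $m$ trimmed sets is \emph{admissible} if its sets $S$ are distinct and scattered, and no vertex lies in more than $m^{1-\theta}$ of its sets $S'$. Suppose that the sets $S'$ of an admissible collection of size $s$ cover at least $s\big(\binom{j-L}2-E\big)$ pairs of vertices. Then the whole collection is present with probability at most
\begin{equation}\label{present}
\left(b^Em^{C_1}/n_0\right)^s.
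\end{equation}

Put $f=\lceil8(C_1+1)/\theta\rceil$ and $D=4f^2$. A \emph{core} is a nonempty admissible collection in which each $S'$ has at least $D$ pairs covered by the other sets $S'$. If an admissible collection contains no core, then repeated deletion orders it so that each $S'$ has fewer than $D$ pairs covered by earlier ones. So~\eqref{present} holds for it with $E=D$. An inclusion-minimal core of size $s$ is such a collection together with one further member, which shares at most $sL^2$ pairs with the rest. So~\eqref{present} holds for minimal cores with $E=D+L^2$.

We claim that whp no core is present. Apply the Observation to the sets of pairs of the $S'$. Each core of size $s$ has an ordering in which at least $s/4$ of the sets $S'$ contain at least $f^2$ previously covered pairs. The previously covered pairs form a graph of maximum degree at most $jm^{1-\theta}$, and any $f^2$ edges contain a forest with $f$ edges. List a uniformly random $(j-L)$-set in random order. There are at most $j^{2f}$ forests with $f$ edges on the positions. Exposing each tree outwards from a root shows that the set contains $f^2$ previously covered pairs with probability at most
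\[
j^{2f}\left(\frac{jm^{1-\theta}}{m-j}\right)^f\le m^{-\theta f/2}.
\]
Hence there are at most $(2n_0m^{-\theta f/8})^s$ cores of size $s$. The expected number of present minimal cores is at most $\sum_{s\ge1}(2b^{D+L^2}/m)^s=O(1/m)$, which proves the claim.

For small $U$, the proportion of $j$-sets heavy on $U$ is at most $2^j\ell^{-R/8}=m^{-\omega(1)}$. Consider admissible collections of size $m$ that contain no core and whose sets $S$ are all heavy on one small set. By~\eqref{present}, the expected number of these that are present is at most $2^m(b^Dm^{C_1-\omega(1)})^m$. Thus whp
\begin{equation}\label{none}
\text{no present admissible collection of size $m$ is entirely heavy on one small set.}
\end{equation}

Assume~\eqref{none} and Lemma~\ref{overlap}(iii), and suppose that $2m(2j+2)^L$ members of $\cK$ are heavy on a small set $U$. Greedily choose a scattered family of $2m$ of them. At most $2jm^\theta$ vertices lie in more than $m^{1-\theta}$ of the chosen sets. Since the family is scattered, at most $(2jm^\theta)^{L+1}\le m$ chosen sets contain more than $L$ such vertices. Trimming $m$ of the other sets so as to remove all such vertices contradicts~\eqref{none}. So whp fewer than $2m(2j+2)^L$ members of $\cK$ are heavy on any one small set.

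Finally, suppose that $G$ has at least $4m(2j+2)^L/\pi$ stable $j$-sets heavy on some small $U$. By~\eqref{chern}, conditionally on $G$, at least $2m(2j+2)^L$ of them are marked with probability at least $1/2$. The probability of such a $G$ is therefore at most twice the failure probability in the preceding paragraph.
\end{proof}

We now define the expansion. For $x\ne v$, let $\xi_{xv}=-1$ if $xv$ is an edge of $G$, and $\xi_{xv}=b-1$ otherwise. Put $\xi_{vv}=0$ and $\xi_T(v)=\prod_{x\in T}\xi_{xv}$. Then $\EE\xi_{xv}=0$ and $|\xi_{xv}|\le b$. For a $j$-set $S$ and $v\notin S$, let $I_S(v)$ be the indicator that $v$ has no $G$-neighbour in $S$. Since $I_S(v)=q^j\prod_{x\in S}(1+\xi_{xv})$, we have $I_S(v)=q^jP_S(v)+\psi_S(v)$, where
\[
P_S(v):=\sum_{T\subseteq S,\ |T|\le R}\xi_T(v),\qquad
\psi_S(v):=q^j\sum_{T\subseteq S,\ |T|>R}\xi_T(v).
\]
For $j\le\kappa$, both $|P_S(v)|$ and the number of its terms are at most
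\[
M:=(eb\kappa/R)^R=m^{o(1)}.
\]

\begin{Lemma}\label{high}
Fix $\gamma>0$. Let $j\le\kappa$, let $\cF$ be a deterministic family of $j$-subsets of $V\setminus\{v\}$, and let $\phi:\cF\to[-\kappa,\kappa]$ be deterministic. Let $\Lambda>0$ satisfy $\Lambda\ge q^j|\cF|$. Suppose that for each small $U$, at most $m^{-\gamma}\Lambda$ members of $\cF$ are heavy on $U$. Then
\[
\PP\Big(\Big|\sum_{S\in\cF}\phi(S)\psi_S(v)\Big|>m^{-\gamma/8}\Lambda\Big)\le\exp(-m\ell^{-3/5}).
\]
\end{Lemma}

\begin{proof}
Denote the sum by $Y$, and let $s$ be the largest even integer at most $m/(\kappa\sqrt\ell)$. Expand $\EE Y^s$ over lists $(S_1,\ldots,S_s)\in\cF^s$. Suppose that some $S_i$ shares at most $R$ vertices with the rest of the list. Then every monomial of $\psi_{S_i}(v)$ contains a variable absent from the other factors, and the list contributes zero.

Any other list contributes at most $\kappa^sw$ in absolute value, where
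\[
w:=\EE\prod_{i=1}^s\left(I_{S_i}(v)+Mq^j\right)\le(1+M)^s\prod_{i=1}^sq^{|S_i\setminus U_i|},
\qquad U_i:=S_1\cup\cdots\cup S_{i-1}.
\]
The inequality follows by conditioning on the pairs between $v$ and $U_i$, for $i=s,s-1,\ldots,1$. The weight $w$ is unchanged by reordering the list. By the Observation with $D=R$, at the cost of a factor $9$ we may sum only over lists in which $S_i$ is heavy on $U_i$ for at least $s/4$ indices $i$.

Each $U_i$ is small. Given $U_i$, the sum of $q^{|S\setminus U_i|}$ over the $S\in\cF$ heavy on $U_i$ is at most $m^{-\gamma}\Lambda$. The sum over the other $S\in\cF$ is at most $b^R\Lambda$. There are at most $2^s$ choices for the set of heavy indices, so
\[
\EE Y^s\le9\left(2\kappa(1+M)b^Rm^{-\gamma/4}\Lambda\right)^s\le\left(m^{-\gamma/5}\Lambda\right)^s.
\]
By Markov's inequality, the probability in question is at most $m^{-3\gamma s/40}=\exp(-\Omega(m/\sqrt\ell))$.
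\end{proof}

\begin{proof}[Proof of Lemma~\ref{count}]
Put $\gamma=\eta/2$. Choose a constant $C$ with $\lambda_j\ge m^{4-C}\mu_j$ for all $j\le\kappa$, and take $B_j$ from Lemma~\ref{small}. Then $q^j\lambda_j\ge m^2\mu_j/m^C$. As the ratios in~\eqref{ratio} decrease, for $2\le j<k$ we also have
\[
q^j\lambda_j\ge\lambda_{j+1}/m\ge\min(\lambda_3,\lambda_k)/m\ge m^{1+\eta}.
\]
Therefore
\begin{equation}\label{room}
q^j\lambda_j\ge m^{\eta-o(1)}B_j\qquad(2\le j<k).
\end{equation}

\medskip\noindent\emph{Step 1: Two properties of $G$.}
Let $T\ne T'$ be sets of size at most $R$. The products $\xi_T(v)\xi_{T'}(v)$ vanish for $v\in T\cup T'$. For the other $v$ they are independent, centred and bounded in absolute value by $b^{2R}=m^{o(1)}$. By~\eqref{hoeff} and a union bound over $m^{O(R)}$ choices, whp $|\sum_v\xi_T(v)\xi_{T'}(v)|\le m^{0.6}$ for all such $T,T'$. On this event, let $y_T\ge0$ for $|T|\le R$ be any numbers with $\sum_Ty_T\le y$ and $\max_Ty_T\le y/\sqrt m$. The Cauchy--Schwarz inequality gives
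\begin{equation}\label{low}
\sum_{v\in V}\Big|\sum_Ty_T\xi_T(v)\Big|
\le\sqrt m\,\Big(mb^{2R}\sum_Ty_T^2+m^{0.6}y^2\Big)^{1/2}\le2m^{0.8}y.
\end{equation}

A \emph{configuration} consists of sets $V',W\subseteq V$, an integer $1\le j<k$, and a graph $H'$ on $V$ with at most $m^2/\kappa$ edges. There are $\exp(O(m^2\log\ell/\ell))$ configurations. Given one, let $\cF^W$ be the family of $j$-subsets of $V'\setminus W$ that contain no edge of $G\cup H'$. Let $h_v(S)$ be the number of $H'$-neighbours of $v$ in $S$. Call $v\in W$ \emph{bad} if
\[
\Big|\sum_{S\in\cF^W}(1-h_v(S))\psi_S(v)\Big|>m^{-\gamma/8}\Lambda,
\qquad\Lambda:=\max\left(q^j|\cF^W|,\ m^\gamma B_j\right).
\]
Fix a configuration and condition on $G[V\setminus W]$, which determines $\cF^W$ and $\Lambda$. The vertices of $W$ are now bad independently. If $G[V\setminus W]$ satisfies the bound of Lemma~\ref{small}, then Lemma~\ref{high} applies to each of them. So the probability that $G$ satisfies Lemma~\ref{small} and that at least $m\ell^{-1/3}$ vertices are bad is at most $2^m\exp(-m^2\ell^{-14/15})$. A union bound shows that whp
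\begin{equation}\label{fewbad}
\text{every configuration has at most }m\ell^{-1/3}\text{ bad vertices.}
\end{equation}
For the rest of the proof, fix a graph $G$ satisfying~\eqref{low} and~\eqref{fewbad}, and any $H$ of maximum degree at most $\Delta$.

\medskip\noindent\emph{Step 2: Removing popular vertices and pairs.}
Start with $V'=V$ and $H'=H$. Let $\cF_j$ be the current family of $j$-subsets of $V'$ with no edge of $G\cup H'$, and put $Z_j=|\cF_j|$. As long as it is possible for some $j\le k$, perform one of the following operations:
\begin{itemize}
\item delete from $V'$ a vertex lying in more than $m^{-0.9}Z_j$ members of $\cF_j$;
\item add to $H'$ a pair lying in more than $m^{-1.5}Z_j$ members of $\cF_j$.
\end{itemize}
The integers $Z_j\le m^\kappa$ never increase. An operation for $j$ requires $Z_j\ge1$, and it multiplies $Z_j$ by at most $1-m^{-0.9}$ or $1-m^{-1.5}$ respectively. So the process stops after at most $m^{0.9+o(1)}$ deletions and $m^{1.5+o(1)}$ additions. In particular $H'$ has at most $m^2/\kappa$ edges.

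From now on $V',H',\cF_j,Z_j$ denote the final objects. For every $j\le k$, each vertex lies in at most $m^{-0.9}Z_j$ members of $\cF_j$, and each pair in at most $m^{-1.5}Z_j$. We prove by induction that
\begin{equation}\label{ind}
Z_j\ge\left(1-3\epsilon^{-1}\ell^{-1/12}\right)^j\lambda_j\qquad(1\le j\le k).
\end{equation}
The right side is $m^{-o(1)}\lambda_j$, so this proves the lemma. The case $j=1$ holds because $Z_1=|V'|$.

\medskip\noindent\emph{Step 3: Extensions by a vertex of $W$.}
Assume~\eqref{ind} for some $j<k$. Let $W\subseteq V$ be arbitrary, so that $\cF^W$ consists of the members of $\cF_j$ disjoint from $W$. For $v\in V'\cap W$, let $r_v$ count the $S\in\cF^W$ with $S\cup\{v\}\in\cF_{j+1}$. Then
\begin{equation}\label{rv}
r_v\ge\sum_{S\in\cF^W}(1-h_v(S))I_S(v).
\end{equation}
Let $d(T)$ count the members of $\cF^W$ containing $T$. For $x,v\in V$ and $t\in\{R-1,R\}$, define
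\[
Q(v)=\sum_{1\le|T|\le R}d(T)\xi_T(v),\qquad
Q_{x,t}(v)=\sum_{1\le|T|\le t,\ x\notin T}d(T\cup\{x\})\xi_T(v).
\]
For $v\in W$ we have $\sum_{S\in\cF^W}P_S(v)=|\cF^W|+Q(v)$ and
\[
\sum_{S\in\cF^W,\ S\ni x}P_S(v)=(1+\xi_{xv})d(\{x\})+Q_{x,R}(v)+\xi_{xv}Q_{x,R-1}(v).
\]
Sum the last identity over the $H'$-neighbours $x$ of $v$ and use $1+\xi_{xv}\le b$. This gives
\begin{equation}\label{ue}
\sum_{S\in\cF^W}(1-h_v(S))P_S(v)\ge u_v-e_v,
\end{equation}
where
\[
u_v:=\sum_{S\in\cF^W}(1-bh_v(S)),\qquad
e_v:=|Q(v)|+b\sum_{x\in V}\big(|Q_{x,R}(v)|+|Q_{x,R-1}(v)|\big).
\]
By Step~2, the bound~\eqref{low} applies to $Q$ with $y=MZ_j$, and to each $Q_{x,t}$ with $y=Mm^{-0.9}Z_j$. Hence $\sum_ve_v\le m^{0.9+o(1)}Z_j$.

If $j\le R$, then $\psi_S(v)=0$. If $j>R$, then~\eqref{room} and~\eqref{ind} give $\Lambda\le q^jZ_j$. In either case, \eqref{rv} and~\eqref{ue} show that each $v\in V'\cap W$ that is not bad satisfies
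\[
q^{-j}r_v\ge u_v-e_v-m^{-\gamma/8}Z_j.
\]
For bad $v$ we use $q^{-j}r_v\ge0\ge u_v-|\cF^W|$. By~\eqref{fewbad}, for every $W$ we obtain
\begin{equation}\label{everyW}
q^{-j}\sum_{v\in V'\cap W}r_v\ \ge\sum_{v\in V'\cap W}u_v-m\ell^{-1/3}|\cF^W|-m^{1-\gamma/9}Z_j.
\end{equation}

\medskip\noindent\emph{Step 4: Averaging over $W$.}
Include each vertex in $W$ independently with probability $\rho=\ell^{-1/4}$. Then $\EE|\cF^W|=(1-\rho)^jZ_j$. For a $j$-set $S$ and $v\notin S$, the probability that $v\in W$ and $S\cap W=\emptyset$ is $\rho(1-\rho)^j=m^{-o(1)}$. Taking expectations in~\eqref{everyW} and dividing by this number gives
\[
q^{-j}(j+1)Z_{j+1}\ge\sum_{S\in\cF_j}\ \sum_{v\in V'\setminus S}(1-bh_v(S))-2m\ell^{-1/12}Z_j.
\]
The edges of $H$ contribute at most $j\Delta Z_j$ to $\sum_{S}\sum_vh_v(S)$. Each pair added in Step~2 contributes at most $2m^{-0.9}Z_j$, so together these pairs contribute at most $m^{0.6+o(1)}Z_j$. Since $|V'|\ge m-m^{0.9+o(1)}$, we conclude that
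\[
(j+1)Z_{j+1}\ge q^jZ_j\left(m-bj\Delta-3m\ell^{-1/12}\right).
\]
By (A) we have $m-bj\Delta\ge\epsilon m$. Comparing with~\eqref{ratio} gives
\[
\frac{Z_{j+1}}{Z_j}\ge\left(1-3\epsilon^{-1}\ell^{-1/12}\right)\frac{\lambda_{j+1}}{\lambda_j},
\]
which proves~\eqref{ind} for $j+1$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{alon} N. Alon and J. Spencer, \emph{The Probabilistic Method}, 3rd ed., Wiley, 2008.

\bibitem{as} N. Alon and B. Sudakov, Increasing the chromatic number of a random graph, \emph{J. Comb.} \textbf{1} (2010), 345--356; arXiv:1002.1748.

\bibitem{bs} J. Balogh and W. Samotij, An efficient container lemma, \emph{Discrete Analysis} (2020); arXiv:1910.09208.

\bibitem{bh} T. Bohman and J. Hofstad, Two-point concentration of the independence number of the random graph, \emph{Forum Math. Sigma} \textbf{12} (2024), e24.

\bibitem{be} B. Bollob\'as and P. Erd\H{o}s, Cliques in random graphs, \emph{Math. Proc. Cambridge Philos. Soc.} \textbf{80} (1976), 419--427.

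\bibitem{cg} D. Conlon and W. T. Gowers, Combinatorial theorems in sparse random sets, \emph{Ann. of Math.} \textbf{184} (2016), 367--454.

\bibitem{gan} G. Ganesan, A probabilistic model for data redundancy in the feature domain, arXiv:2309.13657 (2023).

\bibitem{hoef} W. Hoeffding, Probability inequalities for sums of bounded random variables, \emph{J. Amer. Statist. Assoc.} \textbf{58} (1963), 13--30.

\bibitem{ksvw} M. Krivelevich, B. Sudakov, V. H. Vu and N. C. Wormald, On the probability of independent sets in random graphs, \emph{Random Structures Algorithms} \textbf{22} (2003), 1--14.

\bibitem{mat} D. W. Matula, The largest clique size in a random graph, Technical Report CS 7608, Southern Methodist University, 1976.

\bibitem{sch} M. Schacht, Extremal results for random discrete structures, \emph{Ann. of Math.} \textbf{184} (2016), 333--365.

\bibitem{sv} B. Sudakov and V. H. Vu, Local resilience of graphs, \emph{Random Structures Algorithms} \textbf{33} (2008), 409--433.

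\end{thebibliography}

\end{document}
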